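# Minimax Rates for Partially Linear Hazard Regression with Rough Varying Coefficients and Unspecified Dependence

Claude

*Autonomous unpublished manuscript*

**Summary.** In the partially linear marginal hazard model, the linear coefficient can be estimated at the root-$n$ rate under unspecified dependence among $J\ge2$ failure times if the coefficient function $\alpha$ has two derivatives. We ask how far this smoothness can be weakened. The exposure is common to a subject's failure types, and follow-up ends at a fixed time. The $p$-dimensional covariates multiplying $\alpha$ are time-independent, are bounded and bounded away from zero, and have a bounded joint density.

If $\alpha$ has modulus of continuity $\log^{-\gamma}(e/x)$, the minimax error exceeds $n^{-1/2}$ by a power of $n$ for every finite $\gamma\geq0$. Up to factors $n^{o(1)}$, our lower bound is $n^{-(1+J\gamma)/(3+2J\gamma)}$ for $p=1$ and $n^{-1/(p+2)}$ for $\gamma=0$. Both are attained for a binary treatment under a support condition. For the first we also require known baseline hazards or an unexposed group. In that setting, conditionally independent failure times give the rate $n^{-1/2+o(1)}$ with no smoothness at all, so leaving the dependence unspecified changes the exponent.

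With two fixed positive doses, an unexposed group and $\alpha$ merely bounded, the rate is $n^{-1/2+o(1)}$ if the dose ratio is rational. It is slower than every power of $n$ if the ratio is irrational and not a Liouville number.

*Keywords:* Diophantine approximation; Marginal hazard model; Minimax lower bound; Moment matching; Varying coefficients.

## 1. Introduction

When several failure times are recorded on one subject, their joint distribution is seldom understood as well as their margins. The marginal approach of Wei, Lin and Weissfeld (1989) therefore models each hazard and says nothing about the dependence. The cost of ignoring the dependence is usually measured by a ratio of asymptotic variances, as in Cai and Prentice (1995). We show that the cost of leaving it unspecified can be a power of the sample size.

Cai, Fan, Zhou and Zhou (2007) allowed the coefficients of a marginal hazard model to vary with an exposure. Cai, Fan, Jiang and Zhou (2008), hereafter CFJZ, added a linear part. Their Theorem 2 gives root-$n$ estimation of the linear coefficient under unspecified dependence, provided that the coefficient function is twice continuously differentiable. Efficient procedures for related univariate models also rest on smoothness; see Huang (1999) and Chen, Lin and Zhou (2012).

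Multivariate data offer a reason to expect that smoothness is unnecessary. If the exposure belongs to the subject, as the year of birth does in the Framingham analysis of CFJZ, then all failure types share one value of the coefficient function. Comparisons within subjects might remove it. This succeeds for an intercept shared by independent paired survival times (Holt and Prentice 1974). It also succeeds for subject-specific slopes in linear models with dependent errors, once there are more responses than slopes (Chamberlain 1992). Graham and Powell (2012) found slower rates when the two numbers are equal. For nonlinear models with a specified joint likelihood, exact and approximate elimination is studied by Bonhomme (2012), Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2026).

Consider $n$ independent subjects, each with $J\ge2$ failure times $T_{ij}$. Given all covariates of subject $i$, the marginal hazard of $T_{ij}$ is

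$$
\lambda_{ij}(t)=\lambda_{0j}(t)\exp\{\beta W_{ij}+\alpha(V_i)^TZ_{ij}\},\qquad 0\le t\le\tau, \tag{1.1}
$$

where $V_i\in[0,1]$, $W_{ij}\in\mathbb R$ and $Z_{ij}\in\mathbb R^p$. We observe the covariates, $X_{ij}=\min(T_{ij},\tau)$ and $\Delta_{ij}=I(T_{ij}\le\tau)$. This is the model of CFJZ with a subject-level exposure, time-independent covariates and administrative censoring. In place of two derivatives we assume that $\alpha$ is bounded and that

$$
|\alpha(v)-\alpha(v')|\le\omega_\gamma(|v-v'|),\qquad \omega_\gamma(x)=2M\{\log(e/x)\}^{-\gamma}. \tag{1.2}
$$

For $\gamma=0$ this imposes no continuity, so each subject effectively has its own slope.

We show that the expectation above fails for continuous covariates $Z_{ij}$ that are bounded and bounded away from zero. No finite $\gamma$ and no fixed number of failure types permits uniform root-$n$ estimation. Under the design conditions mentioned in the Summary, we find the exact minimax exponent when $p=1$ or $\gamma=0$. We also show that the loss disappears under independence when $p=1$ and the baselines are known or there is an unexposed group. We know of no earlier result giving these exponents, or the dependence of the rate on the arithmetic of the covariates.

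Several ideas are borrowed. Randomizing a rough nuisance function over small cells follows Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Matching moments of two priors follows Lepski, Nemirovski and Spokoiny (1999), and Wang, Brown, Cai and Levine (2008) used it for a rough nuisance function. Identification from behaviour near time zero goes back to Elbers and Ridder (1982). Our selection of subjects resembles the use of near-stayers by Graham and Powell (2012). The new difficulty is that one prior must match exponential moments along $J$ arithmetic progressions at once. The near-coincidences of those progressions determine the rate.

Section 2 introduces the estimators and Section 3 states the results. Section 4 specifies the tuning constants, and Section 5 discusses limitations. Conditions are collected in Appendix I and proofs in Appendix II.

## 2. Estimation from Nearly Resonant Subjects

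We drop the subject index. Write $U=(W_j,Z_j)_{j\le J}$, $\Lambda_j(t)=\int_0^t\lambda_{0j}$ and $\theta_j=\exp\{\beta W_j+\alpha(V)^TZ_j\}$. Then

$$
P\{\Lambda_j(X_j)>y\mid V,U\}=e^{-\theta_jy},\qquad 0\le y<\Lambda_j(\tau). \tag{2.1}
$$

From (2.1) one can estimate $\theta_j^l$ with noise of order about $l!$. As a function of $\alpha(V)$, this power is an exponential with *frequency* $lZ_j$. We call a subject *resonant* if $lZ_1=mZ_2$ for some positive integers $l,m$. For such a subject, $\alpha(V)$ cancels from $\theta_2^m/\theta_1^l$. Our first estimator uses nearly resonant subjects and corrects the mismatch by interpolating through other frequencies.

Let $p=1$, and suppose that the baselines are known or that some subjects are unexposed, meaning $U=0$. Fix $\epsilon\in(0,1/4)$ and a point $z_*$ of the interval $\mathcal Z$ in Condition (v). Split the sample in half, and compute two pilot estimators from the first half.

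1. Let $\hat\Lambda_j$ be minus the logarithm of the empirical survival function of the unexposed subjects. If the baselines are known, take $\hat\Lambda_j=\Lambda_j$.
2. Among subjects with $V\le n^{-\epsilon}$, $W_1=0$ and $|Z_1-z_*|\le n^{-\epsilon}$, let $\hat S$ be the fraction with $\Delta_1=0$. Solve $\hat S=\exp\{-\hat\Lambda_1(\tau)e^{\tilde az_*}\}$ for $\tilde a$, and truncate it to $[-M,M]$.

Put $K=\lfloor\log n/\log\log n\rfloor$ and $y_0=\tau/(2M)$. For $1\le l\le K$, let $q_l$ be the polynomial of degree at most $K$ such that

$$
\int_0^{y_0}q_l(y)\frac{(-y)^m}{m!}\,dy=I(m=l),\qquad 0\le m\le K.
$$

For a subject in the second half and a multi-index $\nu=(\nu_1,\dots,\nu_J)$, set $Y_{j0}=1$ and

$$
Y_{jl}=\int_0^{y_0}q_l(y)I\{\hat\Lambda_j(X_j)>y\}\,dy,\qquad Y_\nu=\prod_jY_{j\nu_j},\qquad \xi_\nu=\sum_j\nu_jZ_j .
$$

Choose a set $\mathcal N$ of $N$ multi-indices. It is to contain an index $\nu^\circ$ whose only nonzero entry is the first. Choose also $\nu^*\notin\mathcal N$ whose only nonzero entry is the second, and a region $\mathcal R\subset\mathcal Z^J$ on which $\xi_{\nu^*}$ is close to $\xi_{\nu^\circ}$. Let $c_\nu$, $\nu\in\mathcal N$, be the Lagrange basis polynomials for the nodes $\{\xi_\nu:\nu\in\mathcal N\}$, evaluated at $\xi_{\nu^*}$. Define

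$$
S(b)=\operatorname{ave}\Big\{e^{-b\nu_2^*-\tilde a\xi_{\nu^*}}Y_{\nu^*}-\sum_{\nu\in\mathcal N}c_\nu e^{-b\nu_2-\tilde a\xi_\nu}Y_\nu\Big\}. \tag{2.2}
$$

The average is over second-half subjects with $V\le n^{-\epsilon}$, $W=(0,1,0,\dots,0)$ and $Z\in\mathcal R$. The estimator $\hat\beta$ minimizes $|S(b)|$ on $[-M,M]$.

Our second estimator applies for any $p$ and needs no estimate of the baselines. For $m=1,2$, let $\mathcal A_m$ be the event that $|Z_1-Z_2|\le d$, $W_m=1$ and all other $W_j$ vanish. Let $\hat F_{jm}$ be the empirical distribution function of $T_j$ on $[0,\tau]$ in group $\mathcal A_m$. For $j=1,2$, let $\hat\Phi_j$ minimize

$$
\sup_{t:\ \hat F_{j2}(t)\le x_0/2}\big|\hat F_{j1}(t)-\Phi\{\hat F_{j2}(t)\}\big|
$$

over polynomials $\Phi$ of degree at most $\lceil\log_2n\rceil$ with $\Phi(0)=0$ and $|\Phi'|\le C_0$ on $[0,x_0]$. The constants $x_0$ and $C_0$ are specified in the proof of Theorem 2(a). Put

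$$
\check\beta=\tfrac12\log\{\hat\Phi_1'(0)/\hat\Phi_2'(0)\}, \tag{2.3}
$$

truncated to $[-M,M]$. Any estimator is set to zero when its definition fails.

## 3. Minimax Properties

Let $\mathcal P_\gamma$ be the class of laws satisfying (1.1) and Conditions (i)–(iii) of Appendix I. It leaves the dependence unrestricted. Let $\mathcal P_\gamma^{\rm ind}$ be the subclass in which the failure times are independent given $(V,U)$. Write

$$
R_n(\mathcal P)=\inf_{\tilde\beta}\sup_{P\in\mathcal P}E_P|\tilde\beta-\beta|.
$$

Three further conditions concern the design. Condition (iv) makes the covariates of exposed subjects continuous and bounded away from zero. Condition (v) is a support condition for a binary treatment. Condition (vi) provides an unexposed group or known baselines.

**Theorem 1.** *Assume Condition (iv), and put $s=1+J\gamma\max(1,p/2)$. Then*

$$
R_n(\mathcal P_\gamma)\ge n^{-s/(2s+p)-o(1)} .
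$$

*Every interval that covers $\beta$ with probability at least $0.95$ throughout $\mathcal P_\gamma$ has expected length at least $n^{-s/(2s+p)-o(1)}$ at some law in $\mathcal P^{\rm ind}_\gamma$. Both statements hold even if the baselines are known.*

**Theorem 2.** *Assume Condition (v).*

*(a) For every $p$, $R_n(\mathcal P_0)\le C(n^{-1}\log^5n)^{1/(p+2)}$.*

*(b) If $p=1$ and Condition (vi) holds, then $R_n(\mathcal P_\gamma)\le n^{-(1+J\gamma)/(3+2J\gamma)+o(1)}$ for every $\gamma\ge0$.*

**Theorem 3.** *If $p=1$ and Conditions (v) and (vi) hold, then $R_n(\mathcal P_\gamma^{\rm ind})=n^{-1/2+o(1)}$ for every $\gamma\ge0$.*

**Corollary 1.** *Under Conditions (iv) and (v), $R_n(\mathcal P_0)=n^{-1/(p+2)+o(1)}$ for every $J\ge2$. If also $p=1$ and Condition (vi) holds, then*

$$
R_n(\mathcal P_\gamma)=n^{-\frac{1+J\gamma}{3+2J\gamma}+o(1)},\qquad
\frac{R_n(\mathcal P_\gamma)}{R_n(\mathcal P_\gamma^{\rm ind})}=n^{\frac1{6+4J\gamma}+o(1)} .
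$$

**Remark 1.** Without smoothness, additional failure types do not improve the exponent. With logarithmic smoothness and $p=1$, they act through the product $J\gamma$. A Hölder ball of any positive order satisfies (1.2) for every $\gamma$, with $M$ depending on $\gamma$. Under the conditions of Theorem 2(b) it therefore permits the rate $n^{-1/2+o(1)}$. Thus the exponent $1/2$ of CFJZ survives for moduli smaller than every power of $1/\log(e/x)$, and fails for each such power.

**Remark 2.** The lower bound does not use strong dependence. In its proof, the conditional joint density of the observed times is within a factor $1+o(1)$ of the product of its margins. The exposure is uniform, the design density tends uniformly to one and also obeys (1.2), and $\alpha$ is infinitely differentiable. The derivatives of $\alpha$ grow with $n$, so there is no conflict with the fixed-law asymptotics of CFJZ.

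**Remark 3.** Censoring is essential. Suppose that $p=1$, that (1.1) holds on the whole half-line with known baselines and $\Lambda_j(\infty)=\infty$, and that nothing is censored. Then $-\log\Lambda_j(T_j)$ has conditional mean $\beta W_j+\alpha(V)Z_j$ plus Euler's constant. Differencing as in Chamberlain (1992) gives the root-$n$ rate under Condition (v), whatever the dependence.

The role of resonance is clearest when the covariates are fixed. Recall that an irrational $\vartheta$ is *non-Liouville* if there are $c,C>0$ such that $|l\vartheta-m|\ge cl^{-C}$ for all integers $l\ge1$ and $m$. This holds for almost every real number and for every algebraic irrational.

**Theorem 4.** *Let $p=1$ and $J=2$, and assume Condition (vi). Suppose that every exposed subject has $W=(0,1)$ and $Z=(z_1,z_2)$, with $z_1,z_2>0$ fixed.*

*(a) If $z_2/z_1$ is rational, then $R_n(\mathcal P_0)=n^{-1/2+o(1)}$.*

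*(b) If $z_2/z_1$ is a non-Liouville irrational, then $R_n(\mathcal P_0)\to0$, but $R_n(\mathcal P_0)\ge n^{-o(1)}$.*

## 4. Choice of the Tuning Constants

For Theorem 2(a), use (2.3) with $d=(n^{-1}\log^5n)^{1/(p+2)}$.

For Theorem 2(b), use (2.2) with

$$
d=n^{-1/(3+2J\gamma)},\qquad k=\lfloor K/(3+2J\gamma)\rfloor .
$$

By the prime number theorem there are distinct primes $m_1,\dots,m_J>J/\epsilon$ and a number $z>0$ such that every $zm_j$ lies in $\mathcal Z$. Let $\mathbf 1_j$ be the $j$th unit multi-index. Take $\nu^\circ=m_2\mathbf 1_1$, $\nu^*=m_1\mathbf 1_2$ and

$$
\begin{aligned}
\mathcal N&=\{\nu^\circ\}\cup\{l\mathbf 1_j:\ j\le J,\ 1\le l\le k,\ \text{none of }m_1,\dots,m_J\text{ divides }l\},\\
\mathcal R&=\{Z\in\mathcal Z^J:\ \max_j|Z_j-zm_j|\le z/(4k),\ \ |m_2Z_1-m_1Z_2|\le d\}.
\end{aligned} \tag{4.1}
$$

For Theorem 3, use (2.2) with $d=n^{-\epsilon}$ and $k=\lfloor2\sqrt K\rfloor$. Take $\nu^\circ=(k+1)\mathbf 1_1$, $\nu^*=k\mathbf 1_2$ and

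$$
\begin{aligned}
\mathcal N&=\{\nu^\circ\}\cup\{l\mathbf 1_1+m\mathbf 1_2:\ 0\le l,m<k\},\\
\mathcal R&=\Big\{Z\in\mathcal Z^J:\ |Z_1-z_*|\vee\big|Z_2-\tfrac{k+1}kz_*\big|\le \frac{z_*}{8k^2},\ \ |(k+1)Z_1-kZ_2|\le d\Big\}.
\end{aligned} \tag{4.2}
$$

Powers up to order $k$ thus supply about $Jk$ frequencies in (4.1). Independence allows products across failure types and supplies about $k^2$ frequencies in (4.2). This difference accounts for the two exponents.

## 5. Discussion

With censored data and a rough coefficient function, the dependence structure affects the attainable rate for $\beta$. By Theorem 1, a confidence interval that is valid for all dependence structures pays this price even at some laws with independent failure times.

Some cases remain open. We have no matching upper bound when $p\ge2$ and $\gamma>0$, and we do not know whether Condition (vi) can be removed from Theorems 2(b) and 3. The lower bound uses that $|Z_j|$ stays away from zero among exposed subjects.

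The lower bounds extend to vector $\beta$ by fixing the other coordinates, and to additional censoring that is independent of all other variables. The upper bounds apply whenever nobody is censored before some fixed positive time. The estimators are designed to establish exponents, and their $n^{o(1)}$ factors may be large at practical sample sizes.

## Appendix I: Notations and Conditions

Fix $J\ge2$, $p\ge1$, $M\ge1$, $\tau>0$ and $\gamma\ge0$. Fix a probability measure

$$
\rho=\pi_0\rho_0+(1-\pi_0)\rho_1,\qquad 0\le\pi_0<1,
$$

on the values of $U$. Here $\rho_0$ is the point mass at $U=0$, and $\rho_1$ has bounded support. The class $\mathcal P_\gamma$ is defined by (1.1) and the following conditions.

(i) $(V,U)$ has a density $g(v,u)\in[1/2,2]$ with respect to $dv\times\rho(du)$.

(ii) $|\beta|\le M$, and $\alpha$ is measurable, satisfies $|\alpha|\le M$ and obeys (1.2).

(iii) $M^{-1}\le\lambda_{0j}(t)\le M$ on $[0,\tau]$.

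The remaining conditions are used only where stated.

(iv) Under $\rho_1$, the vector $(Z_1,\dots,Z_J)$ has a bounded density on $\mathbb R^{pJ}$, and $\min_j|Z_j|$ is bounded away from zero.

(v) For some open ball $\mathcal Z\subset\mathbb R^p$, the measure $\rho_1$ dominates a positive multiple of the uniform law of $(W,Z)$ on $\{0,1\}^J\times\mathcal Z^J$. If $p=1$, then $\mathcal Z\subset(0,\infty)$.

(vi) Either $\pi_0>0$, or the class is restricted to given baseline hazards.

For example, (iv)–(vi) hold when $p=1$, $\pi_0=1/2$ and $\rho_1$ is uniform on $\{0,1\}^J\times[1,2]^J$.

Positive constants $c,C$ may change from line to line. They depend only on the quantities fixed above and on fixed tuning constants such as $\epsilon$. All order terms are uniform over the class, and $n$ is sufficiently large. Note that $c\le\theta_j\le C$. If $k/K\to\kappa\in(0,\infty)$, then

$$
k!,\ k^k,\ (\log n)^k\ \text{ are each }n^{\kappa+o(1)},\qquad C^k,\ (\log\log n)^k\ \text{ are each }n^{o(1)}. \tag{A.1}
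$$

## Appendix II: Proofs of Theorems

We begin with the lower bounds. Fix any baselines satisfying (iii). Let $r=(\log n)^{-\gamma}/\log\log n$, and let $G$ be the uniform law on $[-r,r]^p$. When $\alpha(V)=a$ and $U=u=(w,z)$, the observation $o=(X_j,\Delta_j)$ has density

$$
f_j(o\mid\beta,a,u)=\theta^{\Delta_j}e^{-\theta\Lambda_j(X_j)},\qquad \theta=e^{\beta w_j+a^Tz_j}, \tag{A.2}
$$

with respect to $d\Lambda_j$ on $[0,\tau)$ plus a unit mass at $\tau$. This density is bounded above and below, and it is Lipschitz in $(\beta,a)$ on bounded sets. For a function $\psi(a,u)$ and $0<\delta\le1$, put

$$
\eta(u)=\max_j\sup_o\Big|\int f_j(o\mid\delta,a,u)\{1+\psi(a,u)\}\,dG(a)-\int f_j(o\mid0,a,u)\,dG(a)\Big| .
$$

The distance from resonance is measured by

$$
D_k(u)=\min_{j\le J,\ 1\le l\le k}\ \prod_{j'\ne j}\Big(1\wedge\min_{1\le l'\le k}|lz_j-l'z_{j'}|\Big).
$$

**Lemma 1.** *Let $k\ge2$. For $u$ in the support of $\rho_1$ with $\min_j|z_j|\ge c$ and $D=D_k(u)>0$, there is a function $\psi(\cdot,u)$, jointly measurable in $(a,u)$, such that*

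$$
\int\psi(a,u)\,dG(a)=0,\qquad \sup_a|\psi(a,u)|\le C^kr^{-Jk}\delta/D,\qquad \eta(u)\le C^kk^{-k}\delta/D .
$$

*Proof.* Put $N=Jk$ and $\Xi=\{0\}\cup\{lz_j:1\le l\le k,\ j\le J\}$. Since $D>0$, this set has $N+1$ elements.

*Step 1: reduction to one dimension.* There is a unit vector $\zeta$ such that

$$
|\zeta^Tz_j|>c\ \text{ for all }j,\qquad |\zeta^T(\xi-\xi')|>ck^{-2}|\xi-\xi'|\ \text{ for distinct }\xi,\xi'\in\Xi .
$$

For $p=1$ take $\zeta=1$. For $p\ge2$, a uniformly random direction satisfies $P(|\zeta^Tx|\le t|x|)\le Ct$ for $x\neq0$, and a union bound applies. The inequalities are strict, so we may take the first suitable member of a fixed dense sequence of directions. This choice is measurable in $u$.

*Step 2: the interpolation nodes.* We claim that

$$
\prod_{\xi'\in\Xi\setminus\{\xi\}}|\zeta^T(\xi-\xi')|\ge c^kk^ND\qquad\text{for every }\xi\in\Xi. \tag{A.3}
$$

For $\xi=0$ the product is at least $(c^kk!)^J$. For $\xi=lz_j$, the other points of the $j$th progression, together with zero, contribute at least $c^kl!(k-l)!\ge(c/2)^kk!$.

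For any other progression, arrange the $k$ projected distances as $d_0\le\dots\le d_{k-1}$. Any $m+1$ of its projected points span an interval of length at least $cm$, so $d_m\ge cm/2$. This progression therefore contributes at least $d_0c^k(k-1)!$. By Step 1, the product of the $J-1$ values of $d_0$ is at least $ck^{-2(J-1)}D$. Absorbing fixed powers of $k$ into $c^k$ proves (A.3).

*Step 3: construction.* Write $\mathcal L\mu(\xi)=\int e^{\xi^Ta}\,d\mu(a)$, and likewise for densities. Let $\varphi$ be the density on $\mathbb R^p$ whose coordinates are independent, each a sum of $N+2$ independent uniform variables on $[-r/(N+2),\,r/(N+2)]$. It is supported in $[-r,r]^p$, and Jensen's inequality gives $1\le\mathcal L\varphi(\xi)\le e^{C|\xi|}$. The derivative of each uniform factor is a measure of total variation $(N+2)/r$. Hence

$$
\sup|\partial_\zeta^m\varphi|\le p^{m/2}\{(N+2)/r\}^{m+p},\qquad 0\le m\le N. \tag{A.4}
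$$

Let $Q(x)=\sum_{m\le N}Q_mx^m$ be the polynomial with $Q(0)=0$ and

$$
Q(l\zeta^Tz_j)=(e^{-l\delta w_j}-1)\,\mathcal LG(lz_j)/\mathcal L\varphi(lz_j),\qquad 1\le l\le k,\ j\le J .
$$

These values are at most $C^k\delta$ in modulus. On the complex circle $|x|=k$, each numerator in Lagrange's formula is at most $(Ck)^N$. By (A.3), $|Q|\le C^k\delta/D$ on that circle, and Cauchy's inequality gives

$$
|Q_m|\le C^kk^{-m}\delta/D. \tag{A.5}
$$

Set $\psi=(2r)^pQ(-\partial_\zeta)\varphi$. The bound on $\psi$ follows from (A.4) and (A.5). Integration by parts gives

$$
\int e^{\xi^Ta}\psi\,dG=Q(\zeta^T\xi)\,\mathcal L\varphi(\xi),
$$

and in particular $\int\psi\,dG=0$.

*Step 4: comparison of the mixtures.* The $l$th moments of $\theta$ in the two mixtures defining $\eta$ differ by

$$
e^{l\delta w_j}\{\mathcal LG(lz_j)+Q(l\zeta^Tz_j)\mathcal L\varphi(lz_j)\}-\mathcal LG(lz_j).
$$

This vanishes for $0\le l\le k$. For $l>k$ its modulus is at most $C^l\delta/D$, by (A.5) and the inequality $(l/k)^N\le e^{Jl}$. Expanding (A.2) in powers of $\theta$ yields

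$$
\eta(u)\le\frac\delta D\sum_{l>k}\frac{C^l}{(l-1)!}\le C^kk^{-k}\frac\delta D.\qquad\square
$$

**Lemma 2.** *Under Condition (iv), $\int D_k^{-t}\,d\rho_1\le C_tk^J$ for $0<t<p$.*

*Proof.* Since $|lz_j-l'z_{j'}|\ge|z_{j'}-(l/l')z_j|$,

$$
D_k^{-t}\le\sum_{j,l}\prod_{j'\ne j}\Big(1+\sum_{l'}|z_{j'}-(l/l')z_j|^{-t}\Big).
$$

Bound the joint density by a constant and hold $z_j$ fixed. Since $t<p$, each factor has integral at most $C_tk$ as $z_{j'}$ ranges over a fixed bounded set. There are $Jk$ terms, each with $J-1$ factors. $\square$

The next lemma realizes the two mixtures inside model (1.1). It is the only step that uses the freedom in the dependence.

**Lemma 3.** *Let $\delta=\delta_n\to0$. Suppose that $\psi=\psi_n$ is measurable, $\int\psi(a,u)\,dG(a)=0$ for every $u$, $\sup|\psi|\le n^{-c}$ and $n\int\eta^2d\rho\to0$. Then $R_n(\mathcal P_\gamma)\ge c\delta$. Moreover, every interval with coverage at least $0.95$ on $\mathcal P_\gamma$ has expected length at least $c\delta$ at some law in $\mathcal P_\gamma^{\rm ind}$.*

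*Proof.* Divide $[0,1]$ into $n^3$ equal cells. Removing a piece of length $n^{-5}$ from each end of a cell leaves its *core*. Let $\chi:[0,1]\to[0,1]$ be infinitely differentiable, equal to one on the cores and to zero near the cell boundaries, with $|\chi'|\le2n^5$.

Attach independent vectors $A\in[-r,r]^p$ to the cells, and put $\alpha(v)=\chi(v)A$ in each cell. Then

$$
|\alpha(v)-\alpha(v')|\le Cr\min(1,n^5|v-v'|).
$$

This implies (1.2), because $r=o\{\omega_\gamma(n^{-5})\}$ and $x/\omega_\gamma(x)$ increases near zero.

*Prior 0.* Take $\beta=0$, $A\sim G$, $g\equiv1$ and conditionally independent failure times. Write

$$
\bar f^0(o\mid u)=\int\prod_jf_j(o_j\mid0,a,u)\,dG(a),
$$

and denote its margins by $\bar f_j^0$.

*Prior 1.* Take $\beta=\delta$ and $A\sim(1+\bar\psi)\,dG$, where $\bar\psi(a)=\int\psi(a,u)\,\rho(du)$. In each cell put

$$
g(v,u)=1+\chi(v)\Big\{\frac{1+\psi(A,u)}{1+\bar\psi(A)}-1\Big\}.
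$$

Then $\int g(v,u)\rho(du)=1$, so $V$ is uniform. Also $g=1+O(n^{-c})$, and $g(\cdot,u)$ obeys (1.2) by the argument used for $\alpha$. Given $(v,u)$, let the observed times have joint density

$$
\bar f^0(o\mid u)+\sum_j\big\{f_j(o_j\mid\delta,\alpha(v),u)-\bar f_j^0(o_j\mid u)\big\}\prod_{j'\ne j}\bar f^0_{j'}(o_{j'}\mid u). \tag{A.6}
$$

The differences in braces integrate to zero and are uniformly $O(r+\delta)$. Hence (A.6) is a positive density with margins $f_j(\cdot\mid\delta,\alpha(v),u)$. Both priors are therefore supported in $\mathcal P_\gamma$.

*Comparison.* With probability at least $1-3/n$, the $n$ exposures fall in the cores of distinct cells. Condition on such exposures and integrate out the vectors $A$. The pairs $(U,o)$ are then independent and identically distributed.

Under Prior 0 their law is $\rho(du)\bar f^0(o\mid u)$. Under Prior 1, $(A,U)$ has law $\{1+\psi(a,u)\}\,dG(a)\rho(du)$. So the law of $(U,o)$ is $\rho(du)\bar f^1(o\mid u)$, where averaging (A.6) shows that $|\bar f^1-\bar f^0|\le C\eta(u)$. Since $\bar f^0\ge c$, the chi-squared divergence for one subject is at most $C\int\eta^2d\rho=o(1/n)$. The total variation distance between the two mixture laws of the sample therefore tends to zero.

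It follows that every estimator satisfies

$$
E_0|\tilde\beta|+E_1|\tilde\beta-\delta|\ge\{1-o(1)\}\delta .
$$

Likewise, under the first mixture, an interval with coverage $0.95$ contains both $0$ and $\delta$ with probability at least $0.9-o(1)$. Prior 0 is supported in $\mathcal P_\gamma^{\rm ind}$, which proves the second claim. $\square$

**Proof of Theorem 1.** Fix $\sigma>s/(2s+p)$ and a small $\epsilon>0$. Put

$$
\delta=n^{-\sigma},\qquad \kappa=\max(1,p/2)/s,\qquad k=\lfloor\sigma\kappa K\rfloor,\qquad d=\delta^{(1-\epsilon)/s}.
$$

By (A.1) and the identity $J\gamma\kappa=1-1/s$,

$$
k^{-k}=\delta^{\kappa+o(1)},\qquad r^{-Jk}\delta=\delta^{1/s+o(1)}.
$$

Use the function of Lemma 1 when $u\ne0$ and $D_k(u)>d$, and put $\psi=0$ otherwise. Then $\sup|\psi|\le\delta^{\epsilon/s-o(1)}$. Where $\psi=0$ we have $\eta\le C\delta$, and $\eta(0)=0$. Thus

$$
\int\eta^2d\rho\le\delta^{2-o(1)}\Big\{\rho_1(D_k\le d)+\delta^{2\kappa}\int_{D_k>d}D_k^{-2}\,d\rho_1\Big\}.
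$$

Lemma 2 with $t=p-\epsilon$ bounds the first term in braces by $Ck^Jd^{p-\epsilon}$. With $t=\min(p,2)-\epsilon$ it bounds the integral by $Ck^Jd^{\min(p,2)-2-\epsilon}$. Since $\delta^{2\kappa}\le d^{\max(p,2)}$, the second term is also at most $Ck^Jd^{p-\epsilon}$. Therefore

$$
\int\eta^2d\rho\le\delta^{2+(p-\epsilon)(1-\epsilon)/s-o(1)} .
$$

Because $\sigma(2+p/s)>1$, this is $o(1/n)$ when $\epsilon$ is small enough. Lemma 3 gives both lower bounds at order $n^{-\sigma}$. Finally, let $\sigma$ decrease to $s/(2s+p)$. $\square$

**Proof of Theorem 2(a).** For $j,m\in\{1,2\}$ put

$$
\Psi_{jm}(y)=1-E(e^{-\theta_jy}\mid\mathcal A_m),\qquad \mu_{jm}=\Psi_{jm}'(0)=E(\theta_j\mid\mathcal A_m).
$$

The distribution function of $T_j$ given $\mathcal A_m$ is $F_{jm}=\Psi_{jm}\circ\Lambda_j$. We have $\theta_1/\theta_2=e^{\beta+O(d)}$ on $\mathcal A_1$ and $\theta_2/\theta_1=e^{\beta+O(d)}$ on $\mathcal A_2$. Hence

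$$
2\beta=\log(\mu_{11}/\mu_{12})-\log(\mu_{21}/\mu_{22})+O(d). \tag{A.7}
$$

Each $\Psi_{jm}$ is entire, vanishes at zero, has derivative at least $c$ there, and is bounded by $C$ on the unit disc. By the inverse function theorem there is a constant $x_0>0$ such that $\Phi_j=\Psi_{j1}\circ\Psi_{j2}^{-1}$ is holomorphic and bounded by $C$ on $|x|\le2x_0$. Decrease $x_0$ so that $x_0\le F_{j2}(\tau)$ throughout the class. Then

$$
F_{j1}(t)=\Phi_j\{F_{j2}(t)\}\ \text{ whenever }F_{j2}(t)\le x_0,\qquad \Phi_j'(0)=\mu_{j1}/\mu_{j2}.
$$

Let $\Pi_j$ be the Taylor polynomial of $\Phi_j$ of degree $\lceil\log_2n\rceil$. By Cauchy's inequality, on $[0,x_0]$ it is within $C/n$ of $\Phi_j$, and its derivative is bounded by a constant $C_0$.

Condition (v) gives $P(\mathcal A_m)\ge cd^p$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-O(1/n)$ all four empirical distribution functions have uniform error at most

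$$
e_n=C\{\log n/(nd^p)\}^{1/2}.
$$

On this event $\Pi_j$ has criterion value $O(e_n)$, and hence so does $\hat\Phi_j$. Thus $|\hat\Phi_j-\Pi_j|\le Ce_n$ at every value of $\hat F_{j2}$ not exceeding $x_0/2$. Since $F_{j2}$ is continuous, each point of $[0,x_0/4]$ is within $e_n$ of such a value. The derivative bounds extend the inequality to all of $[0,x_0/4]$.

Markov's inequality states that a polynomial $\Pi$ of degree $m$ on an interval of length $L$ satisfies $\sup|\Pi'|\le2m^2L^{-1}\sup|\Pi|$. It gives $|\hat\Phi_j'(0)-\Phi_j'(0)|\le Ce_n\log^2n$. By (A.7),

$$
|\check\beta-\beta|\le C(d+e_n\log^2n)\le Cd .
$$

The exceptional event adds $O(1/n)$ to the risk. $\square$

We now turn to the estimating equation (2.2).

**Lemma 4.** *Assume Condition (vi). With probability $1-O(1/n)$ over the first half of the sample, every second-half subject satisfies, for $1\le l\le K$,*

$$
|Y_{jl}|\le l!\,n^{o(1)},\qquad |E(Y_{jl}\mid V,U,\text{first half})-\theta_j^l|\le l!\,n^{-1/2+o(1)}.
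$$

*If also $p=1$ and Condition (v) holds, then with the same probability $|\alpha(v)-\tilde a|\le C(\log n)^{-\gamma}$ for all $v\le n^{-\epsilon}$.*

*Proof.* Let $L_m$ be the orthonormal Legendre polynomials on $[0,y_0]$. Then $q_l=(-1)^l\sum_{m\le K}L_m^{(l)}(0)L_m$. On any fixed complex disc $|L_m|\le C^{m+1}$, so Cauchy's inequality gives $\sup_{[0,y_0]}|q_l|\le C^Kl!$. This bounds $Y_{jl}$. Taylor expansion gives

$$
\Big|\int_0^{y_0}q_l(y)e^{-\theta_jy}\,dy-\theta_j^l\Big|\le C^Kl!/K!=l!\,n^{-1+o(1)} .
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\hat\Lambda_j-\Lambda_j|\le C(\log n/n)^{1/2}$ with probability $1-O(1/n)$. Since $y_0\le\Lambda_j(\tau)/2$, replacing $\Lambda_j$ by $\hat\Lambda_j$ in (2.1) changes the probability by at most $C(\log n/n)^{1/2}$ for $y\le y_0$. This proves the bias bound.

With probability $1-O(1/n)$, the fraction $\hat S$ is based on at least $cn^{1-2\epsilon}$ subjects. Each has $\log\theta_1=\alpha(0)z_*+O\{(\log n)^{-\gamma}\}$. Hoeffding's inequality and inversion of the equation defining $\tilde a$ give $|\tilde a-\alpha(0)|\le C(\log n)^{-\gamma}$. The last assertion follows from (1.2). $\square$

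**Lemma 5.** *Let $p=1$, and assume Conditions (v) and (vi). Suppose that:*

*(a) $ck\le N\le CK$, and every index $\nu\in\mathcal N\cup\{\nu^*\}$ has $\sum_j\nu_j\le2k\le K$;*

*(b) on $\mathcal R$, the nodes $\xi_\nu$, $\nu\in\mathcal N$, are at least $ck/N$ apart, and $|\xi_{\nu^*}-\xi_{\nu^\circ}|\le d\le n^{-c}$;*

*(c) each index has at most one nonzero entry, or the failure times are conditionally independent;*

*(d) $n_1=n^{1-\epsilon}\operatorname{vol}(\mathcal R)\ge n^c$.*

*Put $\nu!=\prod_j\nu_j!$ and $B=\nu^\circ!+\nu^*!+d\max_{\nu\in\mathcal N}\nu!$. Then, with probability $1-O(1/n)$,*

$$
|\hat\beta-\beta|\le n^{o(1)}\Big[Bn_1^{-1/2}+d\big\{k(\log n)^{-\gamma}/N\big\}^N\Big].
$$

*Proof.* All frequencies lie in $[0,Ck]$. By (b), the denominator of each Lagrange basis polynomial has modulus at least

$$
(ck/N)^{N-1}(N-1)!/2^{N-1}\ge(ck)^{N-1}.
$$

The derivative of its numerator is at most $N(Ck)^{N-2}$ on $[0,Ck]$. Comparing its values at $\xi_{\nu^*}$ and $\xi_{\nu^\circ}$ gives

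$$
|c_\nu-I(\nu=\nu^\circ)|\le C^Nd. \tag{A.8}
$$

For $|x|\le2M$, the interpolation remainder formula for $\xi\mapsto e^{\xi x}$ gives

$$
\Big|e^{\xi_{\nu^*}x}-\sum_\nu c_\nu e^{\xi_\nu x}\Big|
\le\frac{C^k|x|^N}{N!}\prod_\nu|\xi_{\nu^*}-\xi_\nu|
\le C^Nd\,(k|x|/N)^N. \tag{A.9}
$$

By (a), $C^N=n^{o(1)}$.

Work on the event of Lemma 4. With probability $1-O(1/n)$, at least $cn_1$ subjects enter (2.2). Condition on the first half and on all covariates. Lemma 4 and (c) show that $|Y_\nu|\le\nu!\,n^{o(1)}$. They also show that, for a selected subject, the mean of $Y_\nu$ is within $\nu!\,n^{-1/2+o(1)}$ of $\exp\{\beta\nu_2+\alpha(V)\xi_\nu\}$.

The function $S(b)$ is a polynomial in $e^{-b}$ of degree at most $2k$. By (A.8), its coefficients are averages of independent variables bounded by $Bn^{o(1)}$. Apply Hoeffding's inequality to each coefficient. With probability $1-O(1/n)$,

$$
\sup_{|b|\le M}|S(b)-\bar S(b)|\le Bn_1^{-1/2}n^{o(1)},
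$$

where, with $x=\alpha(V)-\tilde a$,

$$
\bar S(b)=\operatorname{ave}\Big[\{e^{\nu_2^*(\beta-b)}-1\}e^{\xi_{\nu^*}x}-\sum_\nu c_\nu\{e^{\nu_2(\beta-b)}-1\}e^{\xi_\nu x}+\Big\{e^{\xi_{\nu^*}x}-\sum_\nu c_\nu e^{\xi_\nu x}\Big\}\Big].
$$

For every selected subject, the first term has the sign of $\beta-b$ and modulus at least $C^{-k}|\beta-b|$. In the second term the index $\nu^\circ$ contributes nothing, because $\nu_2^\circ=0$. By (A.8), that term is at most $dn^{o(1)}|\beta-b|$ in modulus, which is negligible beside the first. The third term is bounded by (A.9) with $|x|\le C(\log n)^{-\gamma}$. The inequality $|S(\hat\beta)|\le|S(\beta)|$ now gives the result. $\square$

**Proof of Theorem 2(b).** Use (4.1), and recall that $s=1+J\gamma$ when $p=1$. The integers $lm_j$ arising from $\mathcal N\setminus\{\nu^\circ\}$ are distinct and differ from $m_1m_2$, because none of the primes divides $l$. On $\mathcal R$, each node is within $z/4$ of the corresponding multiple of $z$. The nodes are therefore at least $z/2$ apart. Moreover,

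$$
J(1-\epsilon)k\le N\le Jk+1,\qquad \operatorname{vol}(\mathcal R)\ge cdk^{1-J}.
$$

So Lemma 5 applies. The indices $\nu^\circ$ and $\nu^*$ are fixed, and $k!=d^{-1}n^{o(1)}$ by (A.1). Hence $B=n^{o(1)}$, and the risk of $\hat\beta$ is at most

$$
n^{o(1)}\big\{(n^{1-\epsilon}d)^{-1/2}+d^{\,1+J\gamma(1-\epsilon)}\big\}\le n^{-s/(2s+1)+\epsilon/2+o(1)} .
$$

Since $\epsilon$ is arbitrary, the claim follows. $\square$

**Proof of Theorem 3.** For the upper bound it suffices to take $\gamma=0$. Use (4.2). Reduction modulo $k$ shows that the integers $lk+m(k+1)$, $0\le l,m<k$, are distinct and differ from $k(k+1)$. On $\mathcal R$, each node is within $z_*/(4k)$ of the corresponding multiple of $z_*/k$. The nodes are therefore at least $z_*/(2k)$ apart. Also $N=k^2+1$ and $\operatorname{vol}(\mathcal R)\ge cdk^{-3}$, so Lemma 5 applies.

Here $\log B=O(k\log k)=o(\log n)$ and $(k/N)^N=n^{-2+o(1)}$. The risk is at most $n^{-1/2+\epsilon+o(1)}$, and $\epsilon$ is arbitrary.

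For the lower bound take $\alpha=0$, $g=1$ and independent failure times. By (A.2), the chi-squared divergence between the laws with $\beta=0$ and $\beta=\delta$ is $O(\delta^2)$. The two-point argument with $\delta=cn^{-1/2}$ gives a risk of at least $cn^{-1/2}$. $\square$

**Proof of Theorem 4.** (a) Choose positive integers with $lz_1=mz_2$. Every exposed subject has $\theta_2^m=e^{m\beta}\theta_1^l$. Consider the ratio of the averages of $Y_{2m}$ and $Y_{1l}$ over exposed second-half subjects. By Lemma 4 and Hoeffding's inequality, it is within $n^{-1/2+o(1)}$ of $e^{m\beta}$ with probability $1-O(1/n)$. Taking logarithms and truncating gives the upper bound. The lower bound is the two-point bound in the preceding proof.

(b) Exposed subjects satisfy $\beta=\log\theta_2-(z_2/z_1)\log\theta_1$. On the compact range of the $\theta_j$, the logarithm can be approximated to any given accuracy by a fixed polynomial. By Lemma 4, the mean of such a polynomial can be estimated uniformly consistently. Hence $R_n(\mathcal P_0)\to0$.

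For the lower bound, fix $\sigma>0$ and take $\delta=n^{-\sigma}$ and $k=K$. The non-Liouville property gives $D_k\ge ck^{-C}$ at the exposed value of $u$. Use Lemma 1 at that value, and put $\psi(\cdot,0)=0$. Since $\gamma=0$, (A.1) gives

$$
\sup|\psi|\le n^{-\sigma+o(1)},\qquad \eta\le n^{-1+o(1)}.
$$

Lemma 3 yields $R_n(\mathcal P_0)\ge cn^{-\sigma}$ for all large $n$, and $\sigma$ is arbitrary. $\square$

## References

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Cai, J., Fan, J., Jiang, J. and Zhou, H. (2008). Partially linear hazard regression with varying coefficients for multivariate survival data. *J. R. Statist. Soc.* B, 70, 141–158.

Cai, J., Fan, J., Zhou, H. and Zhou, Y. (2007). Hazard models with varying coefficients for multivariate failure time data. *Ann. Statist.*, 35, 324–354.

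Cai, J. and Prentice, R. L. (1995). Estimating equations for hazard ratio parameters based on correlated failure time data. *Biometrika*, 82, 151–164.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60, 567–596.

Chen, K., Lin, H. and Zhou, Y. (2012). Efficient estimation for the Cox model with varying coefficients. *Biometrika*, 99, 379–392.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.*, 49, 403–409.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80, 2105–2152.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika*, 61, 17–30.

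Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Ann. Statist.*, 27, 1536–1563.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.*, 3, 1305–1321.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, 646–664.

Wei, L. J., Lin, D. Y. and Weissfeld, L. (1989). Regression analysis of multivariate incomplete failure time data by modeling marginal distributions. *J. Am. Statist. Ass.*, 84, 1065–1073.
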